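# A SHARP ACCURACY THRESHOLD FOR SECOND-ORDER CONVERGENCE OF A PERTURBED DIRECT SEARCH ALGORITHM WITH NOISY FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Ferris proved that their direct search algorithm for noisy functions has only stationary cluster points, and left open whether these are local minima. We settle this question for the version in which the search structure is randomly perturbed at each contraction. The objective is twice continuously differentiable with compact lower level sets, and the errors are independent and Normal, with standard deviation of order $\Delta^\beta$ at step length $\Delta$. If $1<\beta\le2$, then with probability 1 the Hessian is positive semidefinite at every cluster point of the points where contractions occur. If also every stationary point other than a local minimum has a direction of negative curvature, then all cluster points are local minima. This holds even though, for $\beta<2$, the noise swamps the curvature over a step. The bound $\beta\le2$ is sharp: we give a function and a structure for which, whenever $\beta>2$, the algorithm converges with high probability to a nondegenerate saddle point from an open set of starting points.

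## 1. Introduction

Direct search methods minimize a function by comparing its values at a few points and moving to the best. They are often applied when each value is an average over replications of a simulation or an experiment. The user must then decide how accurate the values should be at a given step length $\Delta$. We consider errors with standard deviation of order $\Delta^\beta$, which corresponds to about $\Delta^{-2\beta}$ replications per point.

Anderson & Ferris (2001) analysed a method of this kind, related to the multidirectional search of Torczon (1991). For Normal errors and $\beta$ slightly above 1, they proved that all cluster points are stationary with probability 1. They remarked that they could not show these points to be local minima. They also proposed a random perturbation of the search structure at each contraction, and gave numerical evidence for its value, although their theorem does not use it. More recently Rinaldi, Vicente & Zeffiro (2024) obtained first-order convergence with $\beta$ arbitrarily close to 1 for methods based on sufficient decrease.

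The usual route to second-order convergence is to detect curvature. Abramson (2005) showed that pattern search controls curvature along its own search directions. Full second-order conditions have been obtained with dense sets of directions (Abramson & Audet 2006), with approximate Hessians (Gratton, Royer & Vicente 2016), and with a search for negative curvature (Lucchi, Orvieto & Solomou 2021). For noisy functions there are second-order results for trust-region methods (Blanchet, Cartis, Menickelly & Scheinberg 2019) and for direct search (Dzahini & Wild 2024). Curvature changes the function by $O(\Delta^2)$ over a step, so arguments of this type need errors that are small compared with $\Delta^2$. The trust-region result, for example, uses accuracy of order $\Delta^3$.

Another route is to show that saddle points are unstable. This works for stochastic approximation (Pemantle 1990), for gradient descent (Lee, Simchowitz, Jordan & Recht 2016), and for finite difference versions of gradient descent (Flokas, Vlatakis-Gkaragkounis & Piliouras 2019). These arguments use prescribed step sizes and the stable manifold of a smooth system. Neither is available for the Anderson–Ferris algorithm.

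In this paper we prove second-order convergence for the perturbed Anderson–Ferris algorithm, with no change to the method. We assume a $C^2$ objective with compact lower level sets and independent Normal errors. Theorem 3.7 covers all exponents $1<\beta\le2$ and arbitrarily small perturbations. It gives convergence to a local minimum whenever all stationary points are nondegenerate. To our knowledge this is the first second-order result for a direct search method with adaptive step length whose errors are large compared with $\Delta^2$.

Three features deserve comment. First, the second-order guarantee needs no more replications per point than the first-order results just mentioned, and the structure may have as few as $n+1$ points.

Second, greater accuracy can destroy the guarantee. Theorem 4.1 gives a double-well polynomial in three variables, a structure and a perturbation rule with the following property. For $1<\beta\le2$ the algorithm finds a global minimum with probability 1. For $\beta>2$, and with exact evaluations, it is attracted to the saddle point between the wells from an open set of starts.

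Finally, the proof uses no stable manifold. Near a saddle point the algorithm follows steepest descent in a polyhedral norm, whose trajectories can merge and branch. We show that for a quadratic, even an indefinite one, the norm of the gradient is a convex function of time along these trajectories. The use of a limiting differential inclusion and its attractors is familiar from stochastic approximation (Benaïm, Hofbauer & Sorin 2005), and our comparison of trajectories adapts the standard argument for monotone operators (Brézis 1973).

## 2. Description of the algorithm

At *level* $l=0,1,2,\ldots$ the step length is $\Delta_l=2^{-l}$. A *shape* is a list $P=(p_1,\ldots,p_m)$ of points in $\mathbb R^n$. We associate with it the polytope and the norm
$$K_P=\operatorname{conv}\{p_j-p_k\},\qquad N_P(g)=\max_{d\in K_P}g^Td .$$
There are constants $z_1,z_2>0$ such that every shape used satisfies
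$$z_1|g|\le N_P(g)\le z_2|g|\qquad\text{for all }g. \tag{2.1}$$
Up to the values of the constants, this is the nondegeneracy condition of Anderson and Ferris.

A *structure* at level $l$ with shape $P$ is a translate of $\Delta_lP$ or of $-\Delta_lP$. Each of its points carries a stored value $\hat f(x)=f(x)+\xi$, where $\xi$ is the evaluation error. The smallest stored value in a structure $S$ is $F(S)$, and the point attaining it is the *pivot*. Figure 2.1 gives the algorithm.

```
given S^0 at level l = l_0, set b = F(S^0)
for i = 0, 1, 2, ...
    v^i = pivot of S^i
    T^i = {2v^i - x : x in S^i}
    if F(T^i) < F(S^i) then
        S^{i+1} = T^i,  b = min(b, F(T^i))                (reflection)
        if l > 0 then
            U = {2x - v^i : x in T^i}
            if F(U) < b - eta_l then
                S^{i+1} = U,  b = F(U),  l = l - 1        (expansion)
    else
        l = l + 1
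        S^{i+1} = a structure at level l containing v^i   (contraction)
```

FIG. 2.1. *The Anderson–Ferris algorithm*

In $T^i$ and $U$ the point $v^i$ keeps its stored value and the other points are evaluated afresh. After a contraction every point is evaluated afresh. The shape changes only at contractions. A *run* is a maximal block of consecutive iterations at one level.

## 3. Convergence of the algorithm

We use the following assumptions.

- **A1** The function $f$ is twice continuously differentiable and has compact lower level sets.
- **A2** Given the past, each evaluation for a structure at level $l$ has an $N(0,\sigma_l^2)$ error. The numbers $\sigma_l$ satisfy $c_1\Delta_l^\beta\le\sigma_l\le c_2\Delta_l^\beta$, with $c_1,c_2>0$ and $\beta>1$.
- **A3** There is $\eta>0$ with $\eta_l\in[\eta,\infty]$ for all $l$.
- **A4** At each contraction the new shape is drawn, independently of the past, from a fixed distribution. There is a shape $P^*$ such that the support of this distribution contains $AP^*$ for every matrix $A$ in an open neighborhood of the identity.

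The sign of the new structure, and the choice of its point to be placed at $v^i$, may depend on the history in any way. Assumption A4 holds if the points of a core structure receive independent perturbations, uniform on small cubes. It also holds for the perturbed crosses in the experiments of Anderson and Ferris, provided the perturbations are small enough to preserve (2.1). Their analysis requires $\beta<1+1/(m-2)$ and a globally Lipschitz objective. We need neither restriction.

The idea of the proof is as follows. When $\beta<2$, noise ends a run while the gradient is still much larger than $\Delta_l$. The algorithm is then many steps from any stationary point, and its motion is close to a continuous flow. Lemmas 3.2–3.4 show that a suitable shape makes this flow leave a saddle point. Lemmas 3.5 and 3.6 transfer the conclusion to the algorithm.

Throughout, $C$ denotes a constant that may change from line to line. We start with an estimate for one iteration, with step length $\Delta$ and shape $P$. Let $g=\nabla f(v^i)$, let $e_i$ be the largest absolute error stored in $S^i\cup T^i$, and let $L$ bound the Hessian on the convex hull of these points. Let $v'$ be the pivot of $T^i$, so that $v'=v^i$ if a contraction follows.

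All stored values are within $e=e_i+Lz_2^2\Delta^2/2$ of the linearization of $f$ at $v^i$. Hence
$$g^Tv^i\le\min_{x\in S^i}g^Tx+2e,\qquad g^Tv'\le 2g^Tv^i-\max_{x\in S^i}g^Tx+2e .$$
Adding these gives
$$\Delta N_P(g)+g^T(v'-v^i)\le 4e_i+2Lz_2^2\Delta^2. \tag{3.1}$$

The first lemma is a version of the theorem of Anderson and Ferris. We include a proof because our assumptions differ from theirs.

**Lemma 3.1.** *Under A1–A3, with probability 1 there are finitely many expansions, the level tends to infinity, the sequence $v^i$ is bounded, $f(v^i)$ converges, and $\nabla f(v^i)\to0$.*

*Proof.* Let $f_*=\min f$ and consider an iteration at level $l$. If some new point of $T^i$ has true value at most $F(S^i)$, then $F(S^i)\ge f_*$, and with probability bounded below $F$ falls by at least $\sigma_l$. If there is no such point, the run ends whenever all the new errors are positive. In a run starting with value $F_0$, the first outcome can occur at most $1+(F_0-f_*)^+/\sigma_l$ times, and the second once. Thus, given the history at the start of the run,
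$$E[\text{length of the run}]\le C\bigl(1+(F_0-f_*)^+/\sigma_l\bigr). \tag{3.2}$$

Label each run by $(j,l)$, where $j$ is the number of earlier expansions. No label occurs twice. Fix $t\ge1$, and call an error made during run $(j,l)$ *large* if its magnitude exceeds $t+\sqrt j+l$ standard deviations. The initial evaluations are counted with the first run.

Suppose no large error has yet occurred. A contraction can raise $F$ only by the difference of two errors at the pivot. These increases sum, over the levels following the $j$th expansion, to at most $C(t+\sqrt j)$. Immediately after that expansion, $F=b\le F(S^0)-j\eta$. Therefore
$$f_*-C(t+\sqrt j)\le F\le C(t+\sqrt j)-j\eta .$$
It follows that $F\le Ct$ and that $j$ is bounded in terms of $t$. By (3.2), the probability that a large error ever occurs is at most
$$\sum_{j,l\ge0}Ct\,2^{\beta l}\exp\bigl(-(t^2+j+l^2)/2\bigr),$$
which tends to zero as $t\to\infty$.

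So with probability 1 there is a $t$ for which no error is large. There are then finitely many expansions, and since every run is finite the level tends to infinity. The errors at level $l$ are $O(l\sigma_l)=o(\Delta_l)$. The sequence $F(S^i)$ is bounded below and has summable increases, so it has finite total variation. Hence $f(v^i)$ converges, and $v^i$ is bounded by A1.

Fix $\epsilon>0$. By (3.1), every sufficiently late iteration with $|\nabla f(v^i)|\ge\epsilon$ is a reflection that reduces $F$ by at least $z_1\epsilon\Delta/2$. The steps made at such iterations therefore have finite total length. There are infinitely many contractions, so $|\nabla f(v^i)|<\epsilon$ infinitely often. Each passage from $|\nabla f|\ge2\epsilon$ to $|\nabla f|<\epsilon$ uses such steps of total length at least $\epsilon/L$. Hence there are only finitely many passages. ☐

For the next three lemmas, fix a symmetric matrix $H$ with a negative eigenvalue. Let $\mathcal R$ be its range and $H^\dagger$ its pseudoinverse. For $h\in\mathcal R$ put $V(h)=h^TH^\dagger h$, so that $V(Hu)=u^THu$.

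Given a shape $P$, write $K=K_P$ and $N=N_P$. The subdifferential $\partial N(g)$ is the face of $K$ on which $g^Td$ is largest. A *trajectory* is a function $g(t)=g(0)+Hx(t)$, where $x$ is absolutely continuous, $x(0)=0$, and
$$-\dot x(t)\in\partial N(g(t))\quad\text{for almost all }t\ge0. \tag{3.3}$$
Thus $g(t)$ is the gradient along a steepest descent path of a quadratic with Hessian $H$.

The map $\partial N$ is bounded and upper semicontinuous, with nonempty compact convex values. So trajectories exist for all time from every point, and any sequence of them with convergent starting points has a subsequence converging locally uniformly to a trajectory (Aubin & Cellina 1984). Trajectories can be concatenated. If $g(t)$ is a trajectory, so is $\lambda g(t/\lambda)$ for every $\lambda>0$.

**Lemma 3.2.**

*(a) If $g$ and $g'$ are trajectories with $g'(0)-g(0)\in\mathcal R$, then $V(g'(t)-g(t))$ is nonincreasing.*

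*(b) Along every trajectory $N(g(t))$ is convex. Its slope belongs almost everywhere to a finite set that depends only on $P$ and $H$.*

*(c) Along every bounded trajectory, $N(g(t))$ tends to the minimum of $N$ on $g(0)+\mathcal R$.*

*Proof.* The derivative in (a) is $2(g'-g)^T(\dot x'-\dot x)$, which is nonpositive because $\partial N$ is monotone.

For (b), take a time $t$ at which (3.3) holds and $N(g(\cdot))$ is differentiable, and put $d=-\dot x(t)$. For any $d'\in\partial N(g(t))$, the function $N(g(s))-g(s)^Td'$ is nonnegative and vanishes at $s=t$. Therefore
$$\frac{d}{dt}N(g(t))=-d'^THd. \tag{3.4}$$
In particular the slope equals $-\dot x^TH\dot x$. By (a), $V(g(t+h)-g(t))/h^2$ is nonincreasing in $t$. Letting $h\to0$ shows that $\dot x^TH\dot x$ is nonincreasing, which proves convexity. If velocities $-d$ and $-d'$ arise at two such times with the same face $\partial N(g)$, then both slopes equal $-d'^THd$ by (3.4). So each face of $K$ gives at most one slope.

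For (c), the bounded convex function $N(g(t))$ has a limit. For any $\bar g\in g(0)+\mathcal R$,
$$\frac{d}{dt}V(g(t)-\bar g)=2(g-\bar g)^T\dot x\le2N(\bar g)-2N(g(t)).$$
Since $V(g(t)-\bar g)$ is bounded, the limit is at most $N(\bar g)$. ☐

We say that a vector *escapes* for $P$ if every trajectory starting from it is unbounded. This property is unchanged by positive scaling of the vector. The next lemma is where the perturbation is needed. A small change of shape can have exactly the same effect as moving the starting point in a direction of negative curvature.

**Lemma 3.3.** *Under A4, every $g\ne0$ escapes for some shape in the support of the distribution.*

*Proof.* Choose $P=A_0P^*$, with $A_0$ near the identity, so that the direction space $Y$ of every face of the polytope $\{N_P\le1\}$ satisfies
$$Y\cap\mathcal R=\{0\}\quad\text{or}\quad Y+\mathcal R=\mathbb R^n .$$
Almost every $A_0$ has this property.

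We claim that $N=N_P$ has a unique minimizer on $g+\mathcal R$. This is clear if $g\in\mathcal R$. Otherwise, suppose there are two minimizers, with midpoint $\bar g\ne0$. Let $Y$ be the direction space of the smallest face of $\{N\le N(\bar g)\}$ containing $\bar g$. This face contains both minimizers, so $Y\cap\mathcal R\ne\{0\}$. Optimality gives a vector $d\in\partial N(\bar g)$ orthogonal to $\mathcal R$. It is nonzero, and it is orthogonal to $Y$ because it is normal to the polytope at $\bar g$. So $Y+\mathcal R\ne\mathbb R^n$, a contradiction.

By Lemma 3.2(c), all bounded trajectories in $g+\mathcal R$ converge to this minimizer. If $g$ escapes for $P$ we are done, so suppose that some trajectory from $g$ is bounded. Then
$$g+Hu\ \text{ escapes for }P\ \text{ whenever }u^THu<0. \tag{3.5}$$
Indeed, the difference of two bounded trajectories tends to zero, whereas by Lemma 3.2(a) its value under $V$ stays at most $u^THu$.

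There is a vector $y$ with $y^Tg>0$ and $Hy\in\{0,g\}$. If $g\notin\mathcal R$, take the projection of $g$ on the kernel of $H$. If $g=Hy$, the bounded trajectory tends to zero and $\frac d{dt}V(g(t))=-2N(g(t))$, so $y^Tg=V(g)>0$.

Now fix $u$ with $u^THu<0$, and put
$$B=(yu^T-uy^T)H,\qquad A_s=\exp(sB).$$
Since $HB$ is skew-symmetric, $A_s^THA_s=H$. Also $K_{A_sP}=A_sK_P$. It follows that $g(t)$ is a trajectory for $A_sP$ exactly when $A_s^Tg(t)$ is a trajectory for $P$. We have
$$A_s^Tg=g+s(y^Tg)Hu-s(u^Tg)Hy+O(s^2),$$
and the remainder lies in $\mathcal R$. So for small $s>0$ this vector is a positive multiple of $g+Hu_s$, where $u_s=s(y^Tg)u+O(s^2)$. It escapes for $P$ by (3.5). Hence $g$ escapes for $A_sP$, which is in the support by A4. ☐

We need a form of escape that survives approximation and can be iterated. An *$\epsilon$-path from $g$* is an absolutely continuous function $x$ on an interval $[0,\tau']$ such that $x(0)=0$, $\operatorname{dist}(\dot x,K)\le\epsilon$ almost everywhere, and
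$$\int_0^{\tau'}\bigl[N(g+Hx)+(g+Hx)^T\dot x\bigr]\,dt\le\epsilon. \tag{3.6}$$

**Lemma 3.4.** *Suppose the unit vector $g^0$ escapes for $P$. Then there are a compact neighborhood $\mathcal D$ of $g^0$ in the unit sphere and numbers $\tau>0$, $\epsilon\in(0,1)$ with the following property. Let $x$ be an $\epsilon$-path from $g\in\mathcal D$ with $\tau'\le\tau+\epsilon$, and let $|g'-g-Hx(\tau')|\le\epsilon$. Then $|g'|\ge\epsilon$. If $\tau'\ge\tau$, then also $|g'|\ge2$ and $g'/|g'|\in\mathcal D$.*

*Proof.* Let $\kappa>0$ be a lower bound for the positive slopes in Lemma 3.2(b). If $N(g(t_0))>N(g(0))$, then by convexity the slope is at least $\kappa$ after $t_0$, and the trajectory is unbounded.

For any compact set of escaping vectors there is a $t_0$ such that $N(g(t_0))>N(g(0))$ on all trajectories starting close enough to the set. Otherwise there would be trajectories $g_k$, with starting points approaching the set, such that $N(g_k(k))\le N(g_k(0))$. By convexity they are uniformly bounded on $[0,k]$, and a subsequence converges to a bounded trajectory starting in the set. In particular the escaping vectors form an open set.

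Let $\mathcal D_0$ be the set of directions $g(1)/|g(1)|$, taken over all trajectories with $N(g(0))=1$ and $N(g(1))\ge1+\kappa$. This set is compact, and by concatenation all its elements escape. Let $\mathcal D$ be a compact neighborhood of $\mathcal D_0\cup\{g^0\}$ in the sphere that consists of escaping vectors, and let $t_0$ correspond to $\mathcal D$.

Take $\tau$ large. Every trajectory from $\mathcal D$ then has $|g(\tau)|\ge3$, and by continuity there is an $s\ge t_0$ with $s+N(g(s))=\tau$. Rescaling the part of the trajectory on $[s,\tau]$ shows that $g(\tau)/|g(\tau)|$ lies in $\mathcal D_0$, and so in the interior of $\mathcal D$. Moreover no trajectory from $\mathcal D$ reaches zero, since it could be continued by staying there.

Suppose the assertion failed for a sequence $\epsilon\to0$. A subsequence of the offending paths would converge uniformly to a path with $\dot x\in K$. The integral in (3.6) equals
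$$\int_0^{\tau'}N(g+Hx)\,dt+g^Tx(\tau')+\tfrac12x(\tau')^THx(\tau'),$$
so it passes to the limit. For $\dot x\in K=-K$ the integrand is nonnegative, and vanishes exactly when (3.3) holds. The limit is therefore an initial part of a trajectory from $\mathcal D$, and this contradicts the preceding paragraph. ☐

We now return to the algorithm. In the next two lemmas A1–A4 hold with $1<\beta\le2$, the point $x^*$ is stationary, and $H=\nabla^2f(x^*)$ has a negative eigenvalue. We suppose for the moment that all further expansions are rejected.

Let $w_l$ be the pivot at which the contraction into level $l$ is made. Probabilities are conditional on the history just before the shape for level $l$ is drawn. The evaluations at a level fall into *rounds*: round 0 evaluates the new structure, and round $k$ evaluates the $k$th reflected structure. For constants $a$ and $M$ to be chosen, put
$$\rho_l=\sigma_l/\Delta_l,\qquad \Gamma_l=\rho_l\Bigl(M+a\sqrt{(2-\beta)l}\Bigr).$$
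The next lemma shows that the gradient has a fixed chance of reaching the scale $\Gamma_l$. This is the step that fails when the evaluations are too accurate.

**Lemma 3.5.** *There is $a\in(0,1]$ such that, for every $M>0$ and every sufficiently small $r>0$, there is $q>0$ with the following property. If $l$ is large enough and $|w_l-x^*|\le r$, then with probability at least $q$ there is a level $l'\ge l$ with $|w_{l'}-x^*|\le3r$ and $|\nabla f(w_{l'})|\ge\Gamma_{l'}$.*

*Proof.* Take $r$ so small that $\|\nabla^2f-H\|\le z_1\|H\|/(2z_2)$ within distance $4r$ of $x^*$, and put $L=2\|H\|$. Let $M'$ be a large constant. We first show that, with probability bounded below,
$$|\nabla f(w_k)|\ge M'\Delta_k\quad\text{and}\quad|w_k-x^*|\le2r\qquad\text{for }k=l\text{ or }k=l+1. \tag{3.7}$$

Suppose this fails for $k=l$. By (2.1) the new structure contains points $x,x'$ with $|H(x-x')|\ge z_1\|H\|\Delta_l$. The points $x+j(x-x')$, $j=0,\ldots,j_0$, form a possible sequence of pivots. Along it the gradient changes by at least $j_0z_1\|H\|\Delta_l/2$. For a suitable $j_0$ depending on $M'$, this sequence followed by a contraction gives (3.7).

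The true values at all the points involved are within $O(\Delta_l^2)$ of $f(w_l)$, and this is $O(\sigma_l)$ because $\beta\le2$. So the following event has probability bounded below. In each round $j\le j_0$ the intended pivot receives a value between $f(w_l)-(j+1)\sigma_l$ and $f(w_l)-j\sigma_l$, while every other new value up to and including round $j_0+1$ exceeds $f(w_l)$. This event produces the required sequence. If $\beta=2$, the lemma follows by taking $M'=c_2M$.

Now let $\beta<2$. Suppose (3.7) holds, put $G=|\nabla f(w_k)|\le2Lr$, and let $l'\ge k$ be the first level with $\Gamma_{l'}\le G/2$. It suffices to show that, with probability at least $1/2$, the pivot stays within distance $G/(2L)$ of $w_k$ until $w_{l'}$ is reached.

Suppose the pivot is in this ball at level $j$. If $M'\ge4Lz_2$, the gradient is at most $2G$ throughout the region involved in the next two iterations. If the new errors are all negative in the first of these, then either the run ends or the new pivot has negative error. If they all exceed $2z_2G\Delta_j$ in the second, the run then ends. So the run ends within two iterations with probability at least
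$$C^{-1}\exp(-C_1G^2/\rho_j^2), \tag{3.8}$$
where $C$ and $C_1$ depend only on $m$ and $z_2$. The expected distance travelled, until the pivot leaves the ball or reaches $w_{l'}$, is therefore at most
$$C\sum_{k\le j<l'}\Delta_j\exp(C_1G^2/\rho_j^2).$$

The terms with $\rho_j\ge G$ contribute at most $C\Delta_k\le CG/M'$. In the other terms,
$$\Delta_j\le G\Delta_j/\rho_j\le CG\,2^{-(2-\beta)j},\qquad G<2\Gamma_j\le4a\rho_j\sqrt{(2-\beta)j},$$
provided $l$ is large. Choose $a$ with $16C_1a^2\le\frac12\log2$. These terms then contribute at most $CG\,2^{-(2-\beta)k/2}$. For large $M'$ and $l$ the total is below $G/(4L)$, and Markov's inequality completes the proof. ☐

**Lemma 3.6.** *With this value of $a$, there are $M,r,c,q>0$ with the following property. If $l$ is large enough, $|w_l-x^*|\le3r$ and $|\nabla f(w_l)|\ge\Gamma_l$, then with probability at least $q$ either $w_l$ or a later pivot has gradient norm at least $c$.*

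*Proof.* Put $G=|\nabla f(w_l)|$. By Lemmas 3.3 and 3.4, finitely many sets $\mathcal D$ cover the unit sphere. Let $P,\mathcal D,\tau,\epsilon$ belong to one that contains $\nabla f(w_l)/G$. All constants below can be taken uniform over this finite list. We choose first a small $\delta>0$, then an integer $J$, then $M$, and finally $r$ and $c$. Since $\Delta_l\le C\rho_l\le CG/M$, we may assume $\Delta_l\le\delta G$.

Generate the errors for all rounds in advance, and let $\xi_{jk}$ be the largest absolute error in round $k$ of level $j$. Write $\Delta'$ and $\rho'$ for $\Delta_{l+J}$ and $\rho_{l+J}$. Consider the events
$$\sum_{j=l}^{l+J}\sum_{k\ge0}\frac{\xi_{jk}}{(G+k\Delta_j)^2}\le\delta, \tag{3.9}$$
$$\xi_{l+J,k}\le\delta(G+k\Delta')\Delta'\quad\text{for all }k\ge0. \tag{3.10}$$
The sum in (3.9) has expectation at most $2m\sum_{j\ge l}\rho_j/G\le C/M$. The Normal tail bound shows that (3.10) fails with probability at most
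$$C\delta^{-1}(1+\rho'/\Delta')\exp\bigl(-\delta^2G^2/(2\rho'^2)\bigr).$$
Since $\beta>1$, we can choose $J$ so that $\delta^2\rho_l^2/(2\rho'^2)\ge a^{-2}$ for all $l$. The last bound is then at most
$$C\delta^{-1}2^{(2-\beta)(l+J)}\exp\bigl(-M^2-(2-\beta)l\bigr)\le C\delta^{-1}2^Je^{-M^2}.$$
So for large $M$ the two events hold together with probability at least $1/2$.

Independently, with probability bounded below, the shapes at levels $l,\ldots,l+J$ are all pointwise within $\delta$ of $P$. We show that these three events force the conclusion. From here on, $C$ does not depend on $\delta$, $J$ or $M$.

Start a clock at $w_l$, and advance it by $\Delta_j$ for each move of the pivot at level $j$. This includes the initial move, possibly of length zero, from $w_j$ to the best point of the new structure. We divide the motion into stages. Suppose a stage begins at a pivot $v$ for which $G'=|\nabla f(v)|$ satisfies
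$$G\le G'<c,\qquad \nabla f(v)/G'\in\mathcal D,\qquad \text{clock}\le(\tau+1)G'. \tag{3.11}$$
This holds at $w_l$, unless $G\ge c$ already. The stage ends at the first pivot at which the clock has advanced by at least $\tau G'$. If level $l+J$ finishes before this happens, the stage ends early, at $w_{l+J+1}$.

During the stage the clock is at most $2(\tau+1)G'$. For small $r$ and $c$, all the points involved therefore lie in a ball about $x^*$ on which $\|\nabla^2f-H\|\le\delta$.

Interpolate the pivots linearly in clock time, and divide both time and displacement from $v$ by $G'$. This gives a path $x$ on $[0,\tau']$, with $\tau'\le\tau+\delta$ and $\operatorname{dist}(\dot x,K)\le2\delta$. Put $g=\nabla f(v)/G'$. During each move, $G'(g+Hx)$ differs by at most $C\delta G'$ from the gradient at either end of the move.

By (3.1), a reflection at level $j$ contributes at most $(4e_i+C\delta G'\Delta_j)/G'^2$ to the integral in (3.6). Each error enters at most three of the $e_i$, so (3.9) gives $\sum e_i\le C\delta G'^2$. The initial moves of the levels contribute at most $C\sum_{j\ge l}\Delta_j/G'\le C\delta$. Thus for small $\delta$ the path is an $\epsilon$-path. Lemma 3.4 applies, with $g'$ equal to the gradient at the end of the stage divided by $G'$.

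If the stage ended early, then (3.1) with $v'=v^i$, together with (3.10), would give $|g'|\le C\delta<\epsilon$. The lemma excludes this. So $\tau'\ge\tau$, the gradient norm has at least doubled, and its direction lies in $\mathcal D$. Either the norm is now at least $c$, or (3.11) holds for a new stage. The first alternative must occur after finitely many doublings. ☐

We can now prove the main result.

**Theorem 3.7.** *Suppose A1–A4 hold with $1<\beta\le2$. From any starting structure, the following hold with probability 1.*

*(a) The pivots are bounded, and all their cluster points are stationary.*

*(b) There are infinitely many contractions, and $\nabla^2f$ is positive semidefinite at every cluster point of the pivots at which they occur.*

*(c) If every stationary point of $f$ either is a local minimum or has a Hessian with a negative eigenvalue, then every cluster point of the whole pivot sequence is a local minimum. In particular, if all stationary points have nonsingular Hessians, the pivots converge to a strict local minimum.*

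*Proof.* Part (a), and the existence of infinitely many contractions, follow from Lemma 3.1.

Let $x^*$ be a stationary point whose Hessian has a negative eigenvalue. Take $M,r,c$ from Lemma 3.6, reducing $r$ if necessary for Lemma 3.5. Let $Z_k$ be the event that at some iteration $i\ge k$ there is an expansion or $|\nabla f(v^i)|\ge c$. Let $\mathcal F_i$ be the history up to and including the evaluation of $T^i$.

Until it next accepts an expansion, the algorithm agrees with the one that rejects them all. So Lemmas 3.5 and 3.6 give a constant $q>0$ such that $\operatorname{Prob}(Z_k\mid\mathcal F_i)\ge q$ whenever iteration $i\ge k$ is a contraction at a sufficiently high level with $|v^i-x^*|\le r$.

By Lévy's zero-one law, $\operatorname{Prob}(Z_k\mid\mathcal F_i)$ tends to the indicator of $Z_k$. On the event that there are infinitely many such contractions, $Z_k$ therefore holds almost surely for every $k$. By Lemma 3.1 this has probability zero. Countably many of the open balls obtained in this way cover all stationary points with a negative eigenvalue. This proves (b).

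For (c), the set $X$ of cluster points is connected, because the pivots are bounded and their steps tend to zero. By Lemma 3.1, $f$ is constant on $X$. The local minima in $X$ therefore form a relatively open subset, and so do the points with a negative eigenvalue. These two subsets partition $X$, and the first is nonempty by (b). Hence it is all of $X$. If all stationary points have nonsingular Hessians they are isolated, so $X$ is a single point. ☐

**Remark 3.8.** The theorem also holds for ordinary pattern search with complete polling. Here the shapes satisfy $0\in P=-P$, the trial structure is $T^i=v^i+\Delta_lP$, and contractions are centered at the pivot. We redefine $K_P=\operatorname{conv}P$. Reflection was used only to derive (3.1) and to construct the sequence of pivots in Lemma 3.5. For polling, (3.1) follows directly from the choice of $v'$, and the sequence is obtained by repeating one poll direction.

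## 4. Sharpness of the result

The first example shows that the restriction $\beta\le2$ cannot be relaxed. Let
$$f(x)=x_1^2+x_2^2-x_3^2+x_3^4 .$$
This function has a nondegenerate saddle point at the origin, two nondegenerate global minima, and no other stationary points.

**Theorem 4.1.** *For this function there are a shape $P$, a contraction rule satisfying A4, and an open ball $\mathcal B\subset\mathbb R^3$ such that the following hold under A2 and A3.*

*(a) If $1<\beta\le2$, then from any start the pivots converge to a global minimum with probability 1.*

*(b) If $\beta>2$ and $S^0=\Delta_{l_0}(y+P)$ with $y\in\mathcal B$, then the pivots converge to the saddle point with probability tending to 1 as $l_0\to\infty$, uniformly in $y$.*

*With exact evaluations in place of A2, the probability in (b) equals 1 for all large $l_0$.*

*Proof.* Part (a) follows from Theorem 3.7. For (b) we construct a cycle of four levels that is attracting when positions are measured in units of the step length.

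Let $\Lambda=\operatorname{diag}(1,1,-1)$ and $Q(y)=y^T\Lambda y$. Using the data in Table 4.1, with $r_0=r_4$, define four arcs
$$p_j(\theta)=r_j-2r_{j-1}+\theta t_j-\kappa_j\theta^2r_j,\qquad|\theta|\le\theta_0 .$$
In each row $t_j^T\Lambda r_j=0$ and $\alpha_j=Q(t_j)-2\kappa_jQ(r_j)$.

TABLE 4.1. *Data for the four arcs*

| $j$ | $r_j$ | $t_j$ | $\kappa_j$ | $\alpha_j$ | $p_j(0)$ |
|---|---|---|---|---|---|
| 1 | $(1,1,0)$ | $(1,-1,0)$ | $0$ | $2$ | $(1,3,0)$ |
| 2 | $(-1,1,0)$ | $(1,1,0)$ | $0$ | $2$ | $(-3,-1,0)$ |
| 3 | $(0,1,0)$ | $(2,0,1)$ | $5/4$ | $1/2$ | $(2,-1,0)$ |
| 4 | $(0,-1,0)$ | $(4,0,3)$ | $0$ | $7$ | $(0,-3,0)$ |

The shape $P$ consists of the origin and the points of these arcs with $\theta\in h\mathbb Z$, for a small $h\le\theta_0/2$. A contraction at $w$ into level $l$ produces $w+\Delta_lAP$, where $A$ is uniform on a small ball of matrices about the identity. This rule satisfies (2.1) and A4.

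Put $\phi(\theta)=Q(y+Ap_j(\theta))$. When $y=2r_{j-1}$ and $A=I$ we have $\phi'(0)=0$ and $\phi''(0)=2\alpha_j$. We can therefore choose $\theta_0$, then $\delta>0$ and $\mu>0$, so that the following hold whenever $|y-2r_{j-1}|\le\delta$ and $\|A-I\|\le\delta$.

(i) On $[-\theta_0,\theta_0]$ we have $1.9\alpha_j\le\phi''\le2.1\alpha_j$, and $\phi$ has a minimizer $\theta^*$ with $|\theta^*|\le\theta_0/2$.

(ii) Let $y'=y+Ap_j(\theta)$, and let $u$ be the difference between a point of arc $j$ and either the origin or a point of another arc. Then $Q(y'\pm Au)\ge Q(y')+\mu$.

(iii) On the third arc, $Q\bigl(A(p_3(\theta)-p_3(\theta'))\bigr)\ge2(\theta-\theta')^2$.

For (ii), note that the origin and the points $p_j(0)$ lie in the plane $x_3=0$, where $Q$ is the squared length. The squared distances from $p_1(0),\ldots,p_4(0)$ to the nearest other one of these five points are $10,10,5,8$. These exceed the corresponding values $4|r_j|^2=8,8,4,4$. Hence $|r_j\pm u|>|r_j|$ at the base points, and (ii) follows by continuity. Property (iii) follows from $Q(t_3)=3$.

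Fix $\nu>0$ with $2\nu<\min(\mu,h^2/3)$. At level $l$, measure positions in units of $\Delta_l$ and values in units of $\Delta_l^2$. Suppose that every stored value is then within $\nu$ of $Q$, that no expansion is accepted, and that the run begins with the structure $y+AP$, where $|y-2r_{j-1}|\le\delta$. We claim that every pivot of the run has the form
$$y+Ap_j(\theta)\quad\text{with}\quad|\theta-\theta^*|\le h. \tag{4.1}$$

By (ii) the first pivot belongs to arc $j$. By (i), the point of $h\mathbb Z$ nearest to $\theta^*$ has a value of $\phi$ lower by at least $h^2/3$ than any point farther than $h$ from $\theta^*$. So the first pivot satisfies (4.1).

If $j\ne3$ the arc is straight. Reflection about a point of its line preserves that line, on which $\phi$ is quadratic, and (ii) excludes all other points of the structure. Since the pivot's stored value decreases during the run, (4.1) follows by induction.

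If $j=3$, let $y_1$ be the first pivot and $\theta_1$ its parameter. Let $y_1+u$ be another point of the structure on the same arc, with parameter $\theta$, and put $d=|\theta-\theta_1|\ge h$. By (i) and (iii),
$$Q(y_1-u)-Q(y_1)=2Q(u)-\bigl(\phi(\theta)-\phi(\theta_1)\bigr)\ge4d^2-0.525(d+h)^2>h^2 .$$
Together with (ii), this shows that the first reflection fails. The claim is proved.

Changing to the units of the next level doubles all positions. By (4.1), the next run therefore begins at
$$\Psi_j(y)+O(h+\|A-I\|),\qquad\text{where }\ \Psi_j(y)=2\bigl(y+p_j(\theta^*(y))\bigr) \tag{4.2}$$
and $\theta^*(y)$ is the minimizer for $A=I$. By the implicit function theorem $\Psi_j$ is smooth. It sends $2r_{j-1}$ to $2r_j$, and its derivative there is $2M_j$, with
$$M_j=I-t_jt_j^T\Lambda/\alpha_j .$$
The product $M_2M_1$ is the projection on the third coordinate axis. Also $M_3(0,0,1)^T=t_4$ and $M_4t_4=0$. Hence $M_4M_3M_2M_1=0$.

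Thus $\Psi_4\circ\Psi_3\circ\Psi_2\circ\Psi_1$ fixes $2r_4$ and has zero derivative there. Choose a small open ball $\mathcal B$ about $2r_4$ that this map sends into the concentric ball of half the radius, with $\mathcal B$ and its intermediate images within $\delta/2$ of the respective points $2r_j$. Then choose $h$ and the perturbation so small that four successive maps (4.2) still send $\mathcal B$ into itself, staying within $\delta$ of those points. Under our suppositions the pivots at level $l$ are then $O(\Delta_l)$, and so converge to the origin.

It remains to justify the suppositions. Call an error at level $l$ *bad* if its magnitude exceeds $\nu\Delta_l^2/2$. Until the first bad error, all points evaluated at level $l$ are $O(\Delta_l)$. For large $l_0$ the quartic term is therefore at most $\nu\Delta_l^2/2$, and all stored values have magnitude below $\eta/2$, so no expansion is accepted. By (3.2), the probability that a bad error ever occurs is at most
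$$\sum_{l\ge l_0-1}C\,2^{\beta l}\exp\bigl(-4^{(\beta-2)l}/C\bigr).$$
This tends to zero as $l_0\to\infty$, because $\beta>2$.

With exact evaluations there are no bad errors. Each run is then finite, since its values strictly decrease and the parameters in (4.1) lie in $h\mathbb Z$. ☐

The second example shows that the hypothesis in Theorem 3.7(c) cannot simply be dropped.

**Proposition 4.2.** *Let $n=1$ and $f(x)=x^3+x^4$. Suppose A2 holds with $1<\beta\le2$, that $\eta_l=\infty$, and that $S^0$ contains the point 1. Then, with probability tending to 1 as $l_0\to\infty$, the pivots converge to the inflection point at the origin.*

*Proof.* Within distance $2\Delta_l^{1/2}$ of the origin we have $|f'|=O(\Delta_l)=O(\rho_l)$. The argument for (3.8) shows that the expected number of iterations at level $l$ with pivot in $[0,\Delta_l^{1/2}]$ is bounded. By Markov's inequality, with probability $1-O(\Delta_{l_0}^{1/4})$ these iterations move the pivot a total distance of at most $\Delta_l^{3/4}$, for every $l$.

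Suppose that on this event the pivot reaches $(-\infty,0]$. Consider the last iteration before it first does so at which the pivot exceeds $\Delta_j^{1/2}$, where $j$ is the level of that iteration. The distance travelled from there is at most $z_2\Delta_j+\sum_{l\ge j}\Delta_l^{3/4}$. For large $l_0$ this is less than $\Delta_j^{1/2}$, a contradiction. So the pivots stay positive, and by Lemma 3.1 they converge to zero. ☐

## 5. Discussion and conclusions

Under A1–A4, the perturbed Anderson–Ferris algorithm has a second-order guarantee for every admissible function and structure exactly when $\beta\le2$. The two sources of randomness play different parts in the proof. Noise keeps the algorithm many steps away from a saddle point, where its motion is nearly continuous. The perturbation then gives it a fixed chance of leaving. With more accurate values the algorithm comes within a few steps of the saddle point, and discrete effects can hold it there.

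The results have limits. The escape probability comes from a compactness argument, so we obtain no bound on the total number of evaluations. The structure in Theorem 4.1 is specially designed, and we do not claim that simplices or crosses fail in the same way. Finally, A4 excludes two other contraction rules that Anderson and Ferris allow, namely plain halving and a pure random rotation. We have not determined whether Theorem 3.7 holds for these rules.
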